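# Commutative Post-Training Without Regression Is Nash Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model is post-trained in stages, it is natural to ask that the order of the stages not matter, and that the model never lose to an earlier checkpoint on the feedback collected since. We determine which procedures meet both demands. First, we show that a commutative procedure is free of regression if and only if it plays a Nash equilibrium of a regularized preference game on the pooled feedback. No continuity, neutrality, or dependence on pairwise data is assumed. If the procedure is Bayesian on feedback that a reward function explains, it must be KL-regularized Nash Learning from Human Feedback on the pooled data. Second, we show that every such procedure whose outputs do not lie on one line violates monotonicity and both involvement axioms. Third, we show that a neutral commutative rule that remembers only its current policy, started from the uniform policy on $m$ completions, can guarantee a win rate of order $m^{-1/3}$ and no more. Finally, we show that any commutative procedure guaranteeing a constant win rate needs memory of order $m^2$, as much as the full table of pairwise margins up to a constant factor.

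## 1 Introduction

Preference data for a language model usually arrive in batches, and each batch is used to update the checkpoint left by the previous one. Holliday, Lesnikowski, and Maura-Rivero (2026) model such an update as a *reference-dependent probabilistic voting rule* and propose the axiom of *commutativity*, according to which the order of two updates is irrelevant. They prove that Direct Preference Optimization (DPO; Rafailov et al. 2023) is commutative and that Nash Learning from Human Feedback (NLHF; Munos et al. 2024) is not. They conclude that DPO, unlike NLHF, admits a reading as Bayesian updating in the sense of Field (1978). They also prove that NLHF violates the involvement axioms and, when weakly regularized, monotonicity. This leaves open whether some other method combines the order-independence of DPO with the head-to-head guarantees of NLHF.

Here we answer that question for arbitrary staged procedures, including those that remember more than their current policy. We add a single axiom, *no regression*: the annotators consulted since a checkpoint should not, on balance, prefer that checkpoint to the current model. Commutativity and no regression together force Nash learning on the pooled data (Theorem 3.1). Pooled NLHF is in fact the only way to extend Bayesian updating from reward-like feedback to all feedback while keeping both axioms (Theorem 3.2). Its failures of monotonicity and involvement cannot be repaired by another choice of regularizer (Theorem 3.4). Its need to remember past data cannot be removed either (Theorem 3.5), even if we settle for a small fraction of its guarantee (Theorems 4.1 and 4.2).

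The closest earlier result is due to Brandl, Brandt, and Hofbauer (2019). No regression is their group participation axiom, with stages in the role of agents. They show that maximal lotteries (Fishburn 1984) satisfy it. They prove a converse under homogeneity together with either Condorcet consistency, or non-imposition and cancellation. Those hypotheses exclude procedures that weigh a reference policy against accumulating evidence, and our characterization uses none of them. Likewise, the impossibility theorems for involvement of Pérez (2001) and Holliday (2026) assume Condorcet consistency, which Theorem 3.4 does not. Space lower bounds are known for approximating particular voting rules on a stream (e.g., Bhattacharyya, Dey, and Woodruff 2016). Theorem 4.2 instead covers every commutative procedure with a nontrivial win rate.

Proofs appear in Appendix A, where we also credit the techniques we borrow.

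## 2 Formal framework

Fix a set $X$ of $m\ge3$ *completions*, or *candidates*. A *policy* is a lottery $\pi\in\Delta(X)$, regarded as a vector in $\mathbb R^X$. We write $e_x$ for the point mass at $x$, $\mathbf 1$ for the all-ones vector, and $u\wedge v:=uv^\top-vu^\top$.

A *profile* $\mathbf R$ is a nonempty finite multiset of linear orders of $X$. Its *normalized margin matrix* $\overline m(\mathbf R)$ has as its $(x,y)$ entry the fraction of annotators ranking $x$ above $y$ minus the fraction ranking $y$ above $x$.

A *history* is a finite, possibly empty, sequence $H=(\mathbf R_1,\dots,\mathbf R_n)$ of profiles, called its *stages*. We write $|H|=n$, $H+K$ for concatenation, and $jH$ for $j$ copies of $H$. The *pooled margins* of $H$ and, for $n>0$, the *win rate* of $\pi$ against $\pi'$ on $H$ are
$$M_H:=\sum_{t=1}^n\overline m(\mathbf R_t),\qquad W_H(\pi,\pi'):=\frac12+\frac{\pi^\top M_H\pi'}{2|H|}.$$
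Thus $W_H(\pi,\pi')$ is the probability that a random annotator of a random stage prefers a sample from $\pi$ to a sample from $\pi'$, where identical samples count one half.

### 2.1 Staged procedures

**Definition 2.1.** A *procedure* is a function $\varphi$ from histories to $\Delta(X)$. Its values are its *checkpoints*. It is *commutative* if $\varphi(H)$ is unchanged when the stages of $H$ are reordered. It is *regression-free* if for all histories $H$ and $K$,
$$\varphi(H+K)^\top M_K\,\varphi(H)\ge0 .$$
For nonempty $K$, this says that $W_K(\varphi(H+K),\varphi(H))\ge1/2$.

A *rule* $F$ maps a profile and a full-support reference policy to a new full-support policy. It is *commutative* if $F(\mathbf R',F(\mathbf R,\rho))=F(\mathbf R,F(\mathbf R',\rho))$ always holds, and *neutral* if it respects relabelings of the candidates. Iterating $F$ from $\rho$ gives a procedure $\varphi_{F,\rho}$, which is commutative whenever $F$ is. Such a procedure remembers nothing except its current policy.

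**Example 2.2.** The proportional Borda rule PB of Holliday et al. (2026) multiplies $\rho(x)$ by the exponential of a fixed positive multiple of the Borda score of $x$, and renormalizes. They show that it satisfies commutativity, monotonicity, and both involvement axioms. However, it can regress in a single stage. If three annotators have the ranking $xyz$ and two have $yzx$, then $y$ has the higher Borda score while $x$ wins head-to-head. From a reference that is sufficiently close to $(e_x+e_y)/2$, PB moves probability from $x$ to $y$ and so loses to its own reference.

### 2.2 Nash procedures

**Definition 2.3.** A *regularizer* consists of a convex set $C\subseteq\Delta(X)$ and a function $\Lambda:C\times C\to\mathbb R$ that is concave in its first argument and satisfies $\Lambda(p,q)=-\Lambda(q,p)$. A procedure $\varphi$ is a *Nash procedure* if there is one regularizer such that for every history $H$, we have $\varphi(H)\in C$ and
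$$\varphi(H)^\top M_H\,q+\Lambda(\varphi(H),q)\ge0\qquad\text{for all }q\in C.\tag{1}$$

Condition (1) says that $(\varphi(H),\varphi(H))$ is a Nash equilibrium of the symmetric, concave-convex, zero-sum game on $C$ with payoff $p^\top M_Hq+\Lambda(p,q)$. Taking $\Lambda=0$ and $C=\Delta(X)$ gives maximal lotteries. A smaller $C$ is a trust region, and $\Lambda(p,q)=\Psi(q)-\Psi(p)$ imposes a convex penalty $\Psi$.

**Example 2.4.** Fix a full-support $\rho$ and $\tau>0$, and take $\Psi=2\tau\,\mathrm{KL}(\cdot\,\|\,\rho)$. The resulting procedure is *pooled NLHF*. Its checkpoint at $H$ is the unique solution of
$$\pi(x)\propto\rho(x)\exp\big((M_H\pi)_x/(2\tau)\big)\tag{2}$$
(see Munos et al. 2024 and Holliday et al. 2026, §2.2). After $n$ stages, this is NLHF with parameter $\tau/n$ and the original reference $\rho$, applied to the average of the $n$ margin matrices. Unlike iterated NLHF, it is commutative.

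## 3 Axiomatic analysis

### 3.1 Commutativity and regression

Our first result is that the two axioms of Definition 2.1 lead to Nash learning without further assumptions.

**Theorem 3.1.** A commutative procedure is regression-free if and only if it is a Nash procedure.

No regression only compares a history with its continuations. The key step is that commutativity gives any two histories common continuations, and a suitable choice of continuation forces a comparison between the two (Lemma A.2).

The regularizer can be identified from the easiest feedback. Call a profile *scored* if its normalized margins have the form $r(x)-r(y)$ for some reward vector $r$, that is, if $\overline m(\mathbf R)=r\wedge\mathbf 1$. A history is *scored* if all of its stages are. On a scored history $K$ with $M_K=r\wedge\mathbf 1$, iterated NLHF reduces to the Bayesian update
$$\varphi(K)(x)\propto\rho(x)\,e^{r(x)/(2\tau)}.\tag{3}$$

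**Theorem 3.2.** Let $\varphi$ be commutative and regression-free. Suppose that $G:\mathbb R^X\to\Delta(X)$ is continuous and that $\varphi(K)=G(r)$ whenever $K$ is scored and $M_K=r\wedge\mathbf 1$. Then for every history $H$,
$$\varphi(H)=G\big(M_H\,\varphi(H)\big).$$
In particular, pooled NLHF is the unique commutative, regression-free procedure that satisfies (3) on scored histories.

In words, the procedure must treat arbitrary feedback as a reward, and that reward must be the margin against its own output. Self-play is thus a consequence of the axioms.

**Remark 3.3.** It matters that no regression refers to all earlier checkpoints. Fix a maximal lottery for each profile, and output the average of $\rho$ and the lotteries of the stages so far. This procedure is commutative and never loses to its immediate predecessor. On single-annotator stages, however, it tends to the distribution of first choices, so by Lemma A.3 it is not regression-free.

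### 3.2 Monotonicity and involvement

We apply the voting axioms of Holliday et al. (2026) to the last stage of a history. A procedure satisfies:

- *monotonicity* if moving $x$ up in one ranking of the last stage never lowers the probability of $x$;
- *positive involvement* if adding to the last stage an annotator who ranks $x$ first never lowers the probability of $x$;
- *negative involvement* if adding to the last stage an annotator who ranks $x$ last never raises the probability of $x$.

If a rule $F$ satisfies one of these axioms in their sense, then so does every $\varphi_{F,\rho}$.

**Theorem 3.4.** If a procedure is commutative and regression-free, and its checkpoints do not all lie on one line, then it violates each of monotonicity, positive involvement, and negative involvement.

The exception is necessary. The procedure that gives a fixed candidate $a$ probability $1/(1+e^{-M_H(a,b)})$, and a fixed candidate $b$ the rest, satisfies all five axioms.

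### 3.3 Memory

Pooled NLHF stores the matrix $M_H$, whereas a rule stores only a policy. To ask whether the extra storage is needed, write $H\sim H'$ if $\varphi(H+K)=\varphi(H'+K)$ for all $K$. Any deterministic implementation of $\varphi$ must be in different states after inequivalent histories.

**Theorem 3.5.** Let $\varphi$ be commutative and regression-free, with checkpoints that span $\mathbb R^X$. If $H\sim H'$, then $M_H=M_{H'}$.

**Corollary 3.6.** Let $F$ be a neutral commutative rule and $\rho$ the uniform policy. If $\varphi_{F,\rho}$ is regression-free, then it is constant.

The proofs for this section only construct profiles with strongly connected comparison graphs, so the results also hold on the domain on which DPO is defined. Table 1 collects our conclusions.

**Table 1.** Commutative procedures whose checkpoints do not lie on one line.

| Procedure | No regression | Monotonicity | Positive/negative involvement |
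|---|---|---|---|
| Pooled NLHF | ✓ | X | X |
| Any other Nash procedure | ✓ | X | X |
| Iterated PB | X | ✓ | ✓ |
| Any other non-Nash procedure | X | varies | varies |

## 4 Quantitative evaluation

One might hope to escape Theorem 3.5 by asking for much less than a win rate of one half. Define the *limiting win rate* of a procedure by
$$w(\varphi):=\liminf_{n\to\infty}\ \inf_{|H|=n}\ \min_{y\in X}\ W_H(\varphi(H),e_y).$$
Pooled NLHF attains the largest possible value, $1/2$, because (2) implies $(M_H\pi)_y\le2\tau\log(1/\rho(y))$. Call $\varphi$ *non-imposing* if its checkpoints come arbitrarily close to every $e_y$.

We first determine what can be achieved by a rule.

**Theorem 4.1.** Let $m\ge8$, $k=\lfloor m^{1/3}\rfloor$, and let $\rho$ be uniform.

1. Every neutral commutative rule $F$ has $w(\varphi_{F,\rho})\le 3/(2k)$. If $\varphi_{F,\rho}$ is non-imposing, then some checkpoint has win rate below $2/k$ against an earlier checkpoint, on the feedback collected between them.
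2. Some neutral commutative rule $F$ has $w(\varphi_{F,\rho})\ge1/(16k)$.

No continuity is assumed in part 1, so a rule is even allowed to encode past data in the digits of its policy. The obstruction is symmetry. A Condorcet cycle must return the policy to uniform, and forgetting all such cycles leaves essentially only the number of times each candidate has held each position. The situation recalls Young's (1975) characterization of scoring rules.

We now allow arbitrary memory and drop neutrality. Let $N_\varphi(n)$ be the number of $\sim$-classes of histories with at most $n$ stages, each having a single annotator, and put
$$\operatorname{mem}(\varphi):=\liminf_{n\to\infty}\frac{\log N_\varphi(n)}{\log n}.$$
An implementation of $\varphi$ needs the equivalent of at least $\operatorname{mem}(\varphi)$ counters of $\log_2 n$ bits. Pooled NLHF has $\operatorname{mem}(\varphi)\le\binom m2$.

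**Theorem 4.2.** Let $\varphi$ be commutative and $k\ge2$ an integer. If $\operatorname{mem}(\varphi)+1\le m^2/k^{11}$, then $w(\varphi)<3/k$. If $\varphi$ is also non-imposing, then some checkpoint has win rate below $3/k$ against an earlier checkpoint, on the feedback collected between them.

Hence for each fixed $c\in(0,1/2]$, the least memory of a commutative procedure with limiting win rate at least $c$ is $\Theta(m^2)$. Storing a bounded number of accumulated scores per completion is not enough for any constant guarantee.

## 5 Conclusion

The non-commutativity of NLHF comes from using the last checkpoint as the only record of past feedback. When the margins are retained, Nash learning is commutative, and it is the only commutative way to avoid regression. The costs are quadratic memory and the loss of monotonicity and involvement. We have shown that these costs are unavoidable outside degenerate cases.

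Our model ignores semantic generalization across completions, and our procedures have no internal randomness beyond the lottery they output. Section 3 weights stages equally, a convention that plays no role in the impossibility results of Section 4, since those use single-annotator stages. The bounds of Section 4 are asymptotic in the number of stages. We have not optimized the exponent $11$, and the exact trade-off between memory and win rate remains open.

## A Appendix

### A.1 Proofs for commutativity and regression

An *opposite pair* consists of a linear order and its reverse. It contributes nothing to any margin. We begin with a version of McGarvey's (1953) construction.

**Lemma A.1.** Every rational skew-symmetric matrix is $M_H$ for some history $H$. For every rational $r$, the matrix $r\wedge\mathbf 1$ is $M_K$ for some scored history $K$.

*Proof.* Let $L$ denote an order of the remaining candidates and $L^{-1}$ its reverse. The profile $\{xyL,\ L^{-1}xy\}$ has normalized margins $e_x\wedge e_y$, and $\{xL,\ xL^{-1}\}$ has normalized margins $e_x\wedge\mathbf 1$. Adding $j-1$ opposite pairs to either profile divides these by $j$. Every rational skew-symmetric matrix is a nonnegative rational combination of the matrices $e_x\wedge e_y$. For the second claim, add a constant to $r$ to make it nonnegative, which does not change $r\wedge\mathbf 1=\sum_xr(x)\,e_x\wedge\mathbf 1$. ∎

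For a procedure $\varphi$, put $v_H:=M_H\varphi(H)$. By skew-symmetry, $\varphi(H)\cdot v_H=0$, and therefore
$$\begin{aligned}\varphi(H')^\top(M_{H'}-M_H)\varphi(H)&=-\varphi(H)\cdot v_{H'}-\varphi(H')\cdot v_H\\&=(\varphi(H)-\varphi(H'))\cdot(v_H-v_{H'}).\end{aligned}\tag{4}$$

**Lemma A.2.** If $\varphi$ is commutative and regression-free, then the quantity in (4) is nonnegative for all histories $H$ and $H'$.

*Proof.* Write $\pi=\varphi(H)$, $\pi'=\varphi(H')$, and $D=M_{H'}-M_H$. Suppose that $\pi'^\top D\pi=-\delta<0$, so $\pi^\top D\pi'=\delta$. Put
$$q=\pi+\pi',\qquad u=D\pi'-\tfrac\delta2\mathbf 1.$$
Then $\mathbf 1\cdot q=2$ and $u\cdot q=0$, so $\frac12(u\wedge\mathbf 1)q=u$. Every coordinate of $u$ is strictly less than the corresponding coordinate of $D\pi'$. Hence a rational skew-symmetric $E$ close enough to $\frac12u\wedge\mathbf 1$ makes every coordinate of $Eq-D\pi'$ negative.

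By Lemma A.1, choose $Z$ with $M_Z=E-M_{H'}$. By commutativity,
$$p:=\varphi(H+H'+Z)=\varphi(H'+H+Z).$$
The continuation $H'+Z$ of $H$ has pooled margins $E$, and the continuation $H+Z$ of $H'$ has pooled margins $E-D$. No regression gives $p^\top E\pi\ge0$ and $p^\top(E-D)\pi'\ge0$. Adding these gives $p\cdot(Eq-D\pi')\ge0$, which is impossible for a lottery $p$. ∎

*Proof of Theorem 3.1.* Suppose $\varphi$ is a Nash procedure. Apply (1) at $H+K$ with $q=\varphi(H)$, and at $H$ with $q=\varphi(H+K)$. On adding, the $\Lambda$ terms cancel and we obtain $\varphi(H+K)^\top M_K\varphi(H)\ge0$. For $\Lambda=0$, this is the argument of Brandl et al. (2019, Theorem 1).

For the converse, we adapt the representation of monotone operators by saddle functions due to Krauss (1985). Let $C$ be the convex hull of the checkpoints. For $p,q\in C$, define
$$\kappa(p,q):=\sup\Big\{\sum_i\lambda_i\,v_{H_i}\cdot q\ :\ p=\sum_i\lambda_i\varphi(H_i)\Big\},$$
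where the supremum ranges over representations of $p$ as a finite convex combination of checkpoints. The function $\kappa$ is convex in $q$, being a supremum of linear functions. It is concave in $p$, since representations can be mixed.

If $p=\sum_i\lambda_i\varphi(H_i)$ and $q=\sum_j\lambda'_j\varphi(H'_j)$, then by Lemma A.2 and (4),
$$\sum_i\lambda_iv_{H_i}\cdot q+\sum_j\lambda'_jv_{H'_j}\cdot p=\sum_{i,j}\lambda_i\lambda'_j\big(v_{H_i}\cdot\varphi(H'_j)+v_{H'_j}\cdot\varphi(H_i)\big)\le0.$$
So $\kappa$ is finite and $\kappa(p,q)+\kappa(q,p)\le0$. Put
$$\Lambda(p,q):=\tfrac12\big(\kappa(p,q)-\kappa(q,p)\big).$$
Then $(C,\Lambda)$ is a regularizer and $\Lambda\ge\kappa$. Finally,
$$\Lambda(\varphi(H),q)\ge\kappa(\varphi(H),q)\ge v_H\cdot q=-\varphi(H)^\top M_Hq,$$
which is (1). ∎

*Proof of Theorem 3.2.* Fix $H$, and write $\pi=\varphi(H)$ and $v=v_H$. For rational $r$, take a scored $K$ with $M_K=r\wedge\mathbf 1$. Then $v_K$ differs from $r$ by a multiple of $\mathbf 1$, so Lemma A.2 gives
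$$(\pi-G(r))\cdot(v-r)\ge0.$$
By continuity this holds for every real $r$. Following Minty (1962), take $r=v-tu$ with $t>0$, divide by $t$, and let $t\to0$. Then $(\pi-G(v))\cdot u\ge0$ for every vector $u$, so $\pi=G(v)$.

If $G$ is given by (3), this equation is (2). Conversely, pooled NLHF is commutative, satisfies (3), and is regression-free by Theorem 3.1. ∎

### A.2 Proofs for monotonicity and involvement

**Lemma A.3.** Let $\varphi$ be commutative and regression-free, and let $C$ be the convex hull of its checkpoints. If $M_{H_n}=nM$ for all $n$, then every limit point $p$ of $\varphi(H_n)$ satisfies $p^\top Mq\ge0$ for all $q\in C$.

*Proof.* For each history $J$, Lemma A.2 gives $\varphi(H_n)^\top(M-M_J/n)\varphi(J)\ge0$. Pass to the limit and take convex combinations. ∎

*Proof of Theorem 3.4.* Since $C$ has dimension at least two, there are $x\ne y$ such that $\{(q(x),q(y)):q\in C\}$ has nonempty interior $U\subseteq\mathbb R^2$. Fix a rational $(\alpha,\beta)\in U$, and note that $0<\alpha<1$. Define
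$$N(a,b,c):=a\,e_x\wedge e_y+b\,e_y\wedge\mathbf 1+c\,\mathbf 1\wedge e_x.$$
For $a\neq0$ and lotteries $p,q$, expanding both sides shows that
$$p^\top N(a,b,c)\,q=a\Big[\big(p(x)-\tfrac ba\big)\big(q(y)-\tfrac ca\big)-\big(p(y)-\tfrac ca\big)\big(q(x)-\tfrac ba\big)\Big].$$
If $(b/a,c/a)\in U$, this can be nonnegative for all $q\in C$ only when $p(x)=b/a$. By Lemma A.3 and compactness, we conclude:
$$\text{if }M_{H_n}=nN(a,b,c)\text{ and }(b/a,c/a)\in U,\text{ then }\varphi(H_n)(x)\to b/a.\tag{5}$$

Let $j$ be a large integer and $t=1/j$. For each axiom we choose a profile $\mathbf R$ with zero margins, a modification $\mathbf R^+$, and a sign $s$.

- *Monotonicity.* Let $\mathbf R$ consist of $j$ opposite pairs, with some annotator ranking $y$ immediately above $x$. Obtain $\mathbf R^+$ by swapping these two. Then $\overline m(\mathbf R^+)=tN(1,0,0)$. Put $s=1$.
- *Positive involvement.* Let $\mathbf R$ consist of $j-1$ opposite pairs, and add the rankings $xyL$ and $xyL^{-1}$. Then $\overline m(\mathbf R^+)=tN(1,1,-1)$. Put $s=-1$.
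- *Negative involvement.* Add instead the reverses of those two rankings. Then $\overline m(\mathbf R^+)=-tN(1,1,-1)$. Put $s=-1$.

Choose $Z$ with $M_Z=sN(1,\alpha,\beta)$. By (5), $\varphi(nZ+n\mathbf R)(x)\to\alpha$. For $j$ large enough, (5) also applies to $nZ+n\mathbf R^+$. In the three cases, the probability of $x$ tends respectively to
$$\frac{\alpha}{1+t}<\alpha,\qquad\frac{\alpha-t}{1-t}<\alpha,\qquad\frac{\alpha+t}{1+t}>\alpha.$$
Fix a large $n$, and change the $n$ copies of $\mathbf R$ into $\mathbf R^+$ one annotator at a time. Some step moves the probability of $x$ in the forbidden direction. By commutativity, we may place the stage changed in that step last. ∎

### A.3 Proofs for memory

For a commutative procedure, $H\sim H'$ implies $J+H\sim J+H'$ for every $J$. We use this without further mention.

*Proof of Theorem 3.5.* Suppose that $H\sim H'$ and $D:=M_{H'}-M_H\ne0$. Since the checkpoints span $\mathbb R^X$, there is $q=\varphi(J)$ with $z:=Dq\ne0$. Put
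$$u=\frac{D^\top z}{z\cdot z}-\mathbf 1.$$
Then $u\cdot q=0$, so $(u\wedge\mathbf 1)q=u$. Also $u\cdot p=-1$ for every lottery $p$ with $Dp=0$. Choose a rational skew-symmetric $E$ with $\|Eq-u\|_\infty<1$. Then
$$p^\top Eq<0\quad\text{for every lottery }p\text{ with }Dp=0.\tag{6}$$

Let $M=M_J+E$, and choose $K_n$ with $M_{K_n}=M-\frac n2(M_H+M_{H'})$. The histories $K_n+nH$ and $K_n+nH'$ have the same checkpoint $p_n$, and their pooled margins are $M\mp\frac n2D$. Applying Lemma A.2 to each of them and an arbitrary history $J'$ gives
$$p_n^\top(M-M_{J'})\varphi(J')\ \ge\ \tfrac n2\,\big|p_n^\top D\varphi(J')\big|.$$
The left side is bounded in $n$. So any limit point $p$ of $(p_n)$ satisfies $p^\top D\varphi(J')=0$ for all $J'$, and hence $Dp=0$. Taking $J'=J$ also gives $p^\top Eq\ge0$, contradicting (6). ∎

*Proof of Corollary 3.6.* By neutrality, the set of checkpoints is closed under relabeling. If some checkpoint $\pi$ has $\pi(x)\ne\pi(y)$, then exchanging $x$ and $y$ and subtracting shows that $e_x-e_y$ lies in the span of the checkpoints. So do all of its relabelings and $\rho$, so the span is $\mathbb R^X$.

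Let $\mathbf C$ be the profile of the $m$ cyclic shifts of a linear order. It is invariant under a relabeling that is an $m$-cycle, so $F(\mathbf C,\rho)=\rho$. A rule remembers only its policy, so the history $(\mathbf C)$ is equivalent to the empty history. But $\overline m(\mathbf C)\ne0$ for $m\ge3$, contradicting Theorem 3.5. ∎

### A.4 Proofs for win rates

Let $\varphi$ be commutative, and let $\mathcal L$ be the set of linear orders of $X$. We identify a history of single-annotator stages with its vector of multiplicities in $\mathbb N^{\mathcal L}$. The differences $H-H'$ of equivalent such histories form a subgroup of $\mathbb Z^{\mathcal L}$. Let $V\subseteq\mathbb Q^{\mathcal L}$ be its rational span. Subgroups of this kind are used in the analysis of streaming algorithms by Ganguly (2008) and Li, Nguyen, and Woodruff (2014).

**Lemma A.4.** Let $S$ be a set of $k$ candidates. Suppose there are rational distributions $\mu_y$ on $\mathcal L$, for $y\in S$, such that

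1. $\mu_y-\mu_z\in V$ for all $y,z\in S$, and
2. under $\mu_y$, each $x\ne y$ is ranked above $y$ with probability at most $\varepsilon$.

Then $w(\varphi)\le\varepsilon+\frac1{2k}$. If $\varphi$ is non-imposing, then for every $\delta>0$ there are $H,K$ with $W_K(\varphi(H+K),\varphi(H))<\varepsilon+\frac1{2k}+\delta$.

*Proof.* Choose a positive integer $c$ such that each $c\mu_y$ is integral and each $c\mu_y-c\mu_z$ has the form $H-H'$ with $H\sim H'$. Then $H'+c\mu_y=H+c\mu_z\sim H'+c\mu_z$. Let $B$ be any history containing these $H'$ for all pairs $y,z$. Replacing one copy at a time gives
$$B+nc\mu_y\sim B+nc\mu_z\qquad\text{for all }n\text{ and all }y,z\in S.$$
Let $p_n$ be the common checkpoint. Some $y\in S$ has $p_n(y)\le1/k$ for infinitely many $n$. For those $n$, the win rate of $p_n$ against $e_y$ on $B+nc\mu_y$ is at most $\varepsilon+\frac1{2k}+o(1)$, since $B$ is a vanishing fraction of the history.

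For the second claim, choose for each $z\in S$ a history $J_z$ with $\varphi(J_z)(z)>1-\delta/2$, and include all of them in $B$. Reorder $B+nc\mu_y$ as $J_y+K$. Then $W_K(p_n,\varphi(J_y))\le\varepsilon+\frac1{2k}+\frac\delta2+o(1)$. ∎

We use the following result from the representation theory of the symmetric group $\mathfrak S_m$.

**Fact A.5** (Swanson 2018, Theorems 2 and 3 of the arXiv version). The irreducible representation of $\mathfrak S_m$ of shape $\lambda$ contains a nonzero vector fixed by an $m$-cycle whenever $\lambda$ is not one of $(m-1,1)$, $(2,1^{m-2})$, and $(1^m)$.

*Proof of Theorem 4.1, part 1.* Take $X=\{1,\dots,m\}$, and regard a ranking as a permutation sending positions to candidates. Then $\mathbb Q^{\mathcal L}$ is the group algebra $\mathbb Q[\mathfrak S_m]$, and relabeling is left multiplication. Let $\Gamma$ be the group generated by an $m$-cycle, and let $\gamma=\sum_{g\in\Gamma}g$.

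For any $g,\sigma\in\mathfrak S_m$, the history $g\gamma\sigma$ is invariant under the transitive group $g\Gamma g^{-1}$. By neutrality and commutativity its checkpoint is uniform, so it is equivalent to the empty history. Hence $V$ contains the two-sided ideal generated by $\gamma$. The group algebra is a direct sum of matrix algebras, one for each irreducible representation, and this ideal is the sum of those in which $\gamma$ is nonzero. By Fact A.5, $V$ therefore contains every element that acts as zero in the three exceptional representations.

Fix a set $S$ of $k$ candidates, and regard the top $k^2$ positions as arranged in a circle. For $y\in S$, define $\mu_y$ as follows. Place $y$ in a uniformly random one of these positions. Place the other members of $S$, in a fixed order, in the next $k-1$ positions around the circle. Fill all remaining positions with $X\setminus S$ in uniformly random order.

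Under $\mu_y$, each member of $S$ is uniform on the top $k^2$ positions, and the candidates outside $S$ are treated symmetrically. So the probability that a given candidate holds a given position does not depend on $y$. Thus $\mu_y-\mu_z$ acts as zero in the permutation representation, and hence in the representation $(m-1,1)$.

Moreover, $\mu_y-\mu_z$ is unchanged under left multiplication by the permutations of three fixed candidates outside $S$. Its image in any representation therefore consists of vectors fixed by a copy of $\mathfrak S_3$. By the branching rule, a shape with at most two columns has no such nonzero vectors. This covers $(2,1^{m-2})$ and $(1^m)$, so $\mu_y-\mu_z\in V$.

Another member of $S$ is above $y$ only if the block wraps around the circle, which has probability $(k-1)/k^2\le1/k$. A given candidate outside $S$ is above $y$ only if it is in the top $k^2$ positions, which has probability $(k^2-k)/(m-k)\le k^2/m\le1/k$. Now apply Lemma A.4 with $\varepsilon=1/k$. ∎

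*Proof of Theorem 4.1, part 2.* Give position $i$ the score $\psi(i)=\max(k^2+k-i,0)$, and let $s(\mathbf R)\in\mathbb R^X$ be the vector of average scores in $\mathbf R$. For $s\in\mathbb R^X$, put
$$z_x=\frac1{1+e^{\theta-s_x}},\qquad h(s)(x)=\frac{z_x}{2k}+\frac1{2m},$$
where $\theta$ is the unique number for which $\sum_xz_x=k$. Then $h(0)$ is uniform, and $h(s)=h(s')$ exactly when $s-s'$ is constant. Define $F(\mathbf R,h(s))=h(s+s(\mathbf R))$, and let $F$ leave every policy outside the image of $h$ unchanged. This rule is well defined, neutral, and commutative.

Fix a history $H$ with $n$ stages and total score vector $s$, so that $\varphi(H)=h(s)$. Fix a candidate $y$. If $z_y\ge1/2$, then $W_H(h(s),e_y)\ge h(s)(y)/2\ge1/(8k)$. Otherwise $s_y<\theta$, and since $t/(1+e^{-t})\ge-1$ for all real $t$,
$$\sum_xz_x(s_x-s_y)\ge\sum_xz_x(s_x-\theta)\ge-m.\tag{7}$$

Draw a random annotator of a random stage. Let $i(x)$ be the position of $x$ in that ranking, let $b$ be the total $z$-weight of the candidates above $y$, and put
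$$Y=\sum_xz_x\big(\psi(i(x))-\psi(i(y))\big).$$
By (7), $\mathbb E[Y]\ge-m/n$. The candidates above $y$ contribute at most $(k^2+k)b$ to $Y$, and those below contribute at most $0$.

Let $A$ be the event $i(y)\le k^2$. On $A$, the candidate $j$ places below $y$ trails it in score by at least $\min(j,k)$. The candidates below $y$ have total weight $\ell=k-z_y-b\le k$, and each has weight at most $1$. So on $A$ they contribute at most $-\ell^2/2$, where
$$\ell^2\ge(k-\tfrac12)^2-2kb\ge k^2/2-2kb.$$
Since $k^2+2k\le2k^2$, we obtain $Y\le2k^2b-\frac{k^2}4\mathbf 1_A$. Therefore $\mathbb E[b]\ge\Pr(A)/8-m/n$.

Outside $A$, at least $k^2$ candidates are above $y$, and $k^2/m\ge k^2/(k+1)^3\ge1/(4k)$. Consequently,
$$W_H(h(s),e_y)\ge\frac{\mathbb E[b]}{2k}+(1-\Pr(A))\frac{k^2}{2m}\ge\frac1{16k}-\frac mn .\qquad∎$$

*Proof of Theorem 4.2.* Let $d$ be the codimension of $V$. If $d>0$, choose $d$ rankings that are linearly independent modulo $V$. The histories using at most $n/d$ copies of each are pairwise inequivalent, so $N_\varphi(n)\ge(n/d)^d$. Thus $d\le\operatorname{mem}(\varphi)$, and so $d+1\le m^2/k^{11}$. In particular, $k^4\le m$. We construct distributions as in Lemma A.4.

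*A product space.* Give each candidate an independent *level*, equal to each of $1,\dots,k$ with probability $1/k^2$ and to $0$ otherwise. Call this product measure $\nu$. A level vector induces a random ranking, in which higher levels come first and ties are broken uniformly at random.

For a function $a$ on $\mathcal L$, let $\tilde a$ be its expectation given the levels. Let $\mathcal F\subseteq L^2(\nu)$ be spanned by the constants and the functions $\tilde a$ for $a\in V^\perp$. Then $\dim\mathcal F\le d+1$. Let $\Pi$ be the orthogonal projection onto $\mathcal F$. Since $\nu$ is rational and $\mathcal F$ has a rational basis, $\Pi$ preserves rational-valued functions.

We use the orthogonal decomposition $f=\sum_{T\subseteq X}f_T$ of Hoeffding (1948), in which $f_T$ depends only on the levels in $T$ and has mean zero in each of them. For an orthonormal basis $(a_i)$ of $\mathcal F$, put $d_T=\sum_i\|(a_i)_T\|^2$. By orthogonality and the Cauchy–Schwarz inequality,
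$$\sum_Td_T\le d+1,\qquad\|\Pi f_T\|\le\sqrt{d_T}\,\|f_T\|.\tag{8}$$

*Planting a winner.* Let $S$ be a set of $k$ candidates and $y\in S$. Draw $i$ uniformly from $\{1,\dots,k\}$. Give every member of $S\setminus\{y\}$ level $i$, and give $y$ level $i+1$, or level $1$ if $i=k$. Draw the other levels as under $\nu$. Let $f^y$ be the density of this distribution with respect to $\nu$.

Under this distribution, each $x\neq y$ is above $y$ with probability at most $1/k$. Indeed, for $x\in S$ this requires $i=k$, and for $x\notin S$ it requires that $x$ have a nonzero level.

The function $f^y$ depends only on the levels in $S$. Its components with $|T|\le1$ do not depend on $y$, because each level in $S$ is uniform on $\{1,\dots,k\}$. For nonempty $T\subseteq S$, the levels in $T$ are uniform on $k$ points, each of $\nu$-probability $k^{-2|T|}$. Hence
$$\|f^y_T\|^2\le\big\|\mathbb E_\nu[f^y\mid\text{levels in }T]\big\|^2=k^{2|T|-1}.$$

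Let $g^y=\sum_{T\subseteq S,\,|T|\ge2}f_T^y$. We have $\sum_{T\subseteq S,\,|T|\ge2}k^{-|T|}=(1+1/k)^k-2<1$. So by (8), the triangle inequality, and Cauchy–Schwarz,
$$\|\Pi g^y\|^2\le\Big(\sum_{T\subseteq S,\,|T|\ge2}k^{|T|-1/2}\sqrt{d_T}\Big)^2\le\sum_{T\subseteq S,\,|T|\ge2}k^{3|T|-1}d_T .$$
The last sum does not depend on $y$. A uniformly random $S$ contains $T$ with probability at most $(k/m)^{|T|}$, so the average of this sum over $S$ is at most
$$\frac1k\sum_{|T|\ge2}\Big(\frac{k^4}m\Big)^{|T|}d_T\le\frac{k^7(d+1)}{m^2}\le k^{-4}.$$
We may therefore fix $S$ so that $\|\Pi g^y\|\le k^{-2}$ for every $y\in S$.

*Hiding the winner.* Define
$$h^y:=-\Pi g^y+\sum_{z\in S}|\Pi g^z|\ \ge0.$$
The function $\Pi g^y$ has mean zero, because $g^y$ does and $\mathcal F$ contains the constants. So the mean $\eta$ of $h^y$ is independent of $y$, and $\eta\le\sum_{z\in S}\|\Pi g^z\|\le1/k$.

Let $\mu_y$ be the rational distribution on rankings induced by the density $(f^y+h^y)/(1+\eta)$. Under $\mu_y$, each $x\ne y$ is above $y$ with probability at most $1/k+\eta\le2/k$. Furthermore,
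$$f^y+h^y=(f^y-g^y)+\sum_{z\in S}|\Pi g^z|+(g^y-\Pi g^y).$$
The first two terms do not depend on $y$, and the third is orthogonal to $\mathcal F$. Hence each $a\in V^\perp$ has the same expectation under all of the $\mu_y$, which means that $\mu_y-\mu_z\in V$. Lemma A.4 applies with $\varepsilon=2/k$, and $2/k+1/(2k)<3/k$ gives both conclusions. ∎
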